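# On Long Strings from Almost Every Nearly Uniform Source, Byte Pair Encoding Has Asymptotic Ratio 0.874 at n²/4 Merges

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte Pair Encoding (BPE) has been conjectured to be nearly optimal on long uniformly random strings for its first $n^2/4$ merges, where $n$ is the alphabet size. The case of weighted letters was left open. We show that, for large $n$, the conjectured guarantee extends to no neighborhood of the uniform distribution.

We first determine the utility of BPE, for every budget up to $n^2/4$, on an explicit family of memoryless sources with slowly decreasing letter probabilities. The family contains asymptotically uniform sources on which, already for strings of length $n^7$, the approximation ratio at $n^2/4$ merges tends to
$$\rho=(4-2\sqrt2)\,e^{1/\sqrt2-1}\approx0.874.$$

We then prove that this value is typical. Suppose that all but $\delta n$ letters have probability $(1\pm\delta)/n$ and that none has probability above $n^{-3/4}$. For every such source outside a set of measure zero, the ratio at $n^2/4$ merges is $\rho+O(\delta+1/n)$, with probability tending to one as the string grows. The uniform source itself lies in the excluded set.

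# Chapter 1. Introduction

## 1.1 Motivation

BPE builds a vocabulary by repeatedly merging a most frequent pair of adjacent symbols. In the worst case it collects about 43% of the optimal utility [2, 3], so it is natural to ask whether random inputs are better.

The thesis [1] gives an encouraging conjectural answer for uniformly random strings. In its model, BPE divides the alphabet into two nearly equal sets and merges every pair from the first set to the second. These merges never overlap, and the predicted ratio at $n^2/4$ merges is $1-O(1/n)$. The thesis closes by asking what happens for weighted distributions.

We answer this question for generic weights close to uniform. The balanced partition in that model comes from exact ties between expected pair frequencies. Unequal letter probabilities break the ties systematically, however small the differences are. One letter is merged with all the less likely letters, always on the same side, and then the next letter does the same. These stars overlap, and BPE loses about an eighth of the optimum.

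## 1.2 Preliminaries

Let $\Sigma$ be an alphabet of $n$ letters. All constants implied by $O(\cdot)$ are absolute.

**Definition 1.1 (Source).** A source is a positive probability vector $p$ on $\Sigma$. Throughout, $S$ consists of $N$ independent letters drawn from $p$, and $p_{\max}=\max_x p_x$.

**Definition 1.2 (Flat source).** Given $\delta>0$, a letter is *typical* if $|np_x-1|\le\delta$. The source is *$\delta$-flat* if at most $\delta n$ letters are atypical.

**Remark 1.3.** The atypical letters of a $\delta$-flat source have total probability at most $2\delta$. Every source within $\ell_1$-distance $\delta^2$ of uniform is $\delta$-flat.

## 1.3 Problem Definition

**BPE and OPT.** A merge step replaces the non-overlapping occurrences of an ordered pair, from left to right, by a new symbol. Its utility is the number of replacements. BPE always takes a step of maximum utility, and our results hold for every tie-breaking rule. We write $\mathrm{BPE}(S,m)$ for its total utility after $m$ steps, and $\mathrm{OPT}(S,m)$ for the largest total utility of at most $m$ steps.

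**Objective.** We estimate both quantities for $m\le n^2/4$. It is convenient to describe the budget by
$$s=1-\sqrt{1-2m/n^2},\qquad\text{so that}\qquad m/n^2=s-s^2/2. \tag{1}$$

**Frequencies.** A *list* is a sequence of distinct ordered pairs of original letters, applied as merge steps. A pair $(x,x)$ is *diagonal*. A position is *free* if it has not been merged.

Fix a list, and let $U_1,U_2,\dots$ be independent letters drawn from $p$. Let $\ell_x$ be the probability that the last position of $\cdots U_2U_1x$ stays free. Let $r_x$ be the probability that the first position of $xU_1U_2\cdots$ stays free. Merges are well defined on these infinite strings because runs of equal letters are almost surely finite. Put
$$a_x=p_x\ell_x,\qquad b_x=p_xr_x.$$

**Lemma 1.4.** *Let $(x,y)$ be a letter pair not in the list.*

*(a) After the list is applied to $S$, the number of non-overlapping occurrences of $(x,y)$, divided by $N$, converges in probability to the frequency*
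$$f(x,y)=a_xb_y\quad(x\ne y),\qquad f(x,x)=\frac{a_xb_x}{1+p_x}.$$

*(b) If $x\neq y$, appending $(x,y)$ replaces $\ell_y$ by $\ell_y-a_x$ and $r_x$ by $r_x-b_y$. Appending $(x,x)$ replaces $\ell_x$ by $\ell_x/(1+p_x)$ and $r_x$ by $r_x(1-p_x)$. No other value changes.*

*Proof.* No listed merge crosses a gap between $x$ and $y$, so the two sides of such a gap evolve separately. In a two-sided infinite string, two given adjacent positions are therefore free and read $xy$ with probability $a_xb_y$. When $x=y$, the probability that $j\ge2$ given consecutive positions are free and read $x^j$ is $a_xb_xp_x^{j-2}$. A free run of length $k$ contributes
$$\lfloor k/2\rfloor=\sum_{j=2}^k(-1)^j(k-j+1)$$
occurrences, which gives the diagonal formula. Whether an occurrence is counted is almost surely determined by a finite window. Truncating the window and applying the law of large numbers proves (a).

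For $x\ne y$, the new step merges the last position of $\cdots U_1y$ exactly when $U_1=x$ and that position is free. This has probability $a_x$. The update of $r_x$ is symmetric.

For a diagonal step, the free run of $x$ at the end of $\cdots U_1x$ has length at least $j$ with probability $\ell_xp_x^{j-1}$. Its last position survives exactly when its length is odd. The first position of $xU_1\cdots$ survives exactly when its free run has length one. These observations give the diagonal updates.

Finally, a last position can be merged only as a right member, and a first position only as a left member. So nothing else changes. ∎

In particular, frequencies never increase as the list grows.

**Example.** Suppose $p_1>p_2>p_3$ and the first merge is $(1,2)$. Neither $(1,3)$ nor $(3,2)$ overlaps it. Under the uniform source these two pairs would tie. Here their frequencies are $p_1p_3>p_2p_3$, which favors putting letter 3 on the same side as letter 2. The same preference applies to every less likely letter.

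## 1.4 Related Work

Zouhar et al. [4] formulated BPE training as an optimization problem. Kozma and Voderholzer [2] placed its worst-case ratio between $1/3$ and $(1-e^{-2})/2$. Baliga, Xie and Byju [3] proved that the upper value is exact. The matching inputs are built from strongly dependent letters, and they do not determine the ratio on memoryless sources.

The closest work is Chapter 4 of [1], which introduces the budget $n^2/4$ and the random maximum-edge model. We use its Lemma 4.1, the bipartition strategy, to bound OPT from below. Our upper bound on OPT follows the pair-counting idea of [2].

Grassberger [5] and Benedetto, Caglioti and Gabrielli [6] studied how pair substitutions transform Markov sources. Avalos and Can [7] use the resulting frequency recursion, together with a closure approximation, to predict scaling laws for BPE. Lemma 1.4 is a special case of that recursion, and its proof is the shielding argument of random sequential adsorption [8]. The decreasing-rank arguments in the appendices are standard for greedy matchings; see [9]. Our contribution is to determine the choices that BPE makes under the recursion, and the approximation ratio that results.

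## 1.5 Main Results

**Explicit sources.** Suppose $n\ge100$ and $0<1/p_{x+1}-1/p_x\le1/3$ for all $x<n$. For $m\le n^2/4$, the limit in probability of $\mathrm{BPE}(S,m)/N$ is exactly the sum of the $m$ largest numbers
$$w(x,y)=p_xp_y\prod_{z<x}(1-p_z),\qquad x<y.$$
We also bound the required string length. This yields an asymptotically uniform example of length $n^7$ whose ratio tends to $\rho$ (Theorem 2.1).

**Almost every flat source.** Let $p$ be a $\delta$-flat source with $p_{\max}\le n^{-3/4}$ that lies outside a certain finite union of algebraic hypersurfaces. With probability tending to one as $N\to\infty$, all budgets $m\le n^2/4$ satisfy
$$\frac{\mathrm{BPE}(S,m)}N=se^{-s}+O(\delta+1/n),\qquad \frac{\mathrm{OPT}(S,m)}N=s-\frac{s^2}2+O(\delta+1/n).$$
This is Theorem 3.9. The quotient of the main terms is $2e^{-s}/(2-s)$, which decreases from $1$ to $\rho$ over this range of budgets.

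# Chapter 2. Upper Bound on Weighted Random Strings

Let $\Sigma=\{1,\dots,n\}$, and let $W_m$ be the sum of the $m$ largest weights $w(x,y)$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $n\ge100$ and $\gamma>0$, and suppose*
$$\gamma\le\frac1{p_{x+1}}-\frac1{p_x}\le\frac13\qquad(1\le x<n). \tag{2}$$
*Let $0<\xi\le\gamma/(7n)$ and $N\ge Cn^4\ln n/\xi^2$. With probability at least $1-e^{-n}$, the following hold.*

*(a) For every $m\le n^2/4$, we have $|\mathrm{BPE}(S,m)-NW_m|\le\xi NW_m$.*

*(b) If all the differences in (2) equal $\gamma$, the approximation ratio at $m=\lfloor n^2/4\rfloor$ is $\rho+O(\gamma+1/n)$.*

For example, when $n$ is large one may take $\gamma=1/\ln n$ and $N=n^7$. The rest of the chapter proves the theorem.

### Construction

The source in (b) is the Zipf–Mandelbrot law $p_x=1/(A+\gamma x)$, with $A$ chosen so that the probabilities sum to one.

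Consider any source satisfying (2). Since $1/p_1\le n\le1/p_n$,
$$\frac3{4n}\le p_x\le\frac3{2n},\qquad \frac{p_1}{p_n}\le\frac32.$$
Put $Q_x=\prod_{z<x}(1-p_z)$. Then $Q_x\ge e^{-1/(1-p_1)}\ge1/3$, so every weight is at least $1/(6n^2)$.

Let $\mu=\gamma/(3n)$, so that $\mu\le p_x/6$. Condition (2) gives
$$p_x(1-p_x/3)\le p_{x+1}\le(1-\mu)p_x.$$
It follows that
$$p_x(1-p_x/2)\le(1-\mu)p_{x+1},\qquad p_{x+1}\Big(1-\sum_{x<z<k}p_z\Big)\le p_k\quad(x<k\le n). \tag{3}$$

### Behavior of BPE

Two distinct letters *meet* when they are merged in either order. A *star list* is a list without diagonal pairs that has two properties:

1. Each letter meets the other letters in increasing order, without skipping or repeating any.
2. Each letter takes the same side, left or right, in all its merges with larger letters. We call it a left or right letter accordingly.

A pair is *legal* if appending it gives another star list. Let $\nu(y)$ be the smallest other letter that $y$ has not met, or $n+1$ if there is none. Note that if $z<x<y$ and $z$ has met $y$, then $z$ has met $x$.

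Let $L_j$ and $R_j$ be the products of $1-p_z$ over the left and right letters $z<j$, respectively. We use them only when the sides of all $z<j$ are determined, so that $L_jR_j=Q_j$.

**Lemma 2.2.** *After a star list, if $\nu(y)=j<y$, then $(\ell_y,r_y)=(L_j,R_j)$. If $\nu(y)=k>y$ and $y$ is a left letter, then*
$$(\ell_y,r_y)=\Big(L_y,\;R_y\Big(1-\sum_{y<z<k}p_z\Big)\Big).$$
*The symmetric formula holds for a right letter, and both apply when $k=y+1$. A legal pair on letters $x<y$ has frequency $w(x,y)$.*

*Proof.* We use induction on the list. Suppose $(x,y)$ is legal with $x<y$; the other orientation is symmetric. Then $\nu(x)=y$ and $\nu(y)=x$, so $a_x=p_xL_x$ and $b_y=p_yR_x$. Their product is $w(x,y)$. By Lemma 1.4, the merge changes $\ell_y$ to $L_x(1-p_x)$ and subtracts $p_yR_x$ from $r_x$, as required. ∎

In particular, if $y\ge i$ has met every letter below $i$, then $\ell_y\le L_i$ and $r_y\le R_i$.

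Define $\bar f=f$ off the diagonal, and $\bar f(x,x)=a_xb_x(1-p_x/2)$.

**Lemma 2.3.** *Consider a star list of length less than $n^2/4$. Let $w^*$ be the largest weight of two letters that have not met. Some legal pair has frequency $w^*$, and every unlisted illegal letter pair has $\bar f\le(1-\mu)w^*$.*

*Proof.* Weights decrease strictly in both arguments. A maximizing pair $x<y$ therefore has $\nu(y)=x$ and $\nu(x)=y$, and is legal in some orientation.

Now take an unlisted illegal pair on letters $x\le y$. If the side of $x$ is determined, assume by symmetry that it is left.

*Case 1: $x$ has met every other letter.* Let $j=\nu(n)$. The letters that have met all others are exactly those below $j$. Counting their merges gives $\binom n2-\binom{n-j+1}2<n^2/4$, so $j-1\le0.3n$. Write $\pi_i=\sum_{z\le i}p_z$. Since $p_1/p_n\le3/2$, we have $\pi_{j-1}\le0.45/1.15<0.4$.

The pair is $(y,x)$, and $\bar f\le p_1^2Q_x\pi_x$. On the other hand,
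$$w^*\ge w(j,n)\ge p_n^2Q_x(1-p_1)(1-\pi_{j-1}+\pi_x).$$
Since $\pi_x\le\pi_{j-1}$, we obtain $\bar f/w^*\le\frac94\pi_{j-1}/(1-p_1)<0.92$.

In the remaining cases, $k=\nu(x)\le n$.

*Case 2: $x<y$ have met.* The pair is $(y,x)$, with $\ell_y\le L_x(1-p_x)$ and $p_y\le p_{x+1}$. Lemma 2.2 and (3) give $\bar f\le(1-p_x)w(x,k)$.

*Case 3: $x=y$.* If $k<x$, then $\bar f\le p_x^2Q_k\le(1-\mu)w(k,x)$. If $k>x$, the two inequalities in (3) give $\bar f\le(1-\mu)w(x,k)$.

*Case 4: $x<y$ have not met.* Let $i=\nu(y)\le x$. Both letters have met every letter below $i$, so $\bar f\le p_xp_yQ_i$.

- If $i<x$, this is at most $(1-\mu)w(i,y)$.
- If $i=x$ and $k<y$, it is at most $(1-\mu)w(x,k)$.
- If $i=x$ and $k=y$, the pair is illegal only because it puts $x$ on the wrong side. Then $y>x+1$ and $\bar f\le(1-p_{x+1})w(x,y)$. ∎

We now pass to the finite string. Put $\Delta=\xi N/(9n^2)$. Appendix A shows that the following event has probability at least $1-e^{-n}$. After every star list, the number of free occurrences of each two- or three-letter word, counted with overlaps, is within $\Delta$ of $N$ times its probability in the infinite string. Assume this event.

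The number of non-overlapping occurrences of $(x,x)$ is at most the free count of $xx$ minus half the free count of $xxx$. Also, $\frac32\Delta\le\xi Nw$ for every weight $w$. After a star list of length less than $n^2/4$, it follows that:

- some legal pair has utility at least $(1-\xi)Nw^*$;
- every illegal letter pair has utility at most $(1-\mu+\xi)Nw^*$;
- every pair containing a merged token has utility at most $Np_1^3+\Delta<Nw^*/2$, since it spells at least three letters.

Because $2\xi<\mu$, BPE chooses a legal pair. By induction, its first $m$ merges form a star list.

At step $i$, the value $w^*$ is at least the $i$-th largest weight. Hence $\mathrm{BPE}(S,m)\ge(1-\xi)NW_m$. Each chosen pair has utility at most $(1+\xi)N$ times its weight, and no two letters meet twice. Hence $\mathrm{BPE}(S,m)\le(1+\xi)NW_m$. This proves (a).

### Behavior of the Optimal Solution

**Lemma 2.4.** *Let $p$ be $\delta$-flat. Suppose that every two-letter word $xy$ occurs in $S$, counting overlaps, $N(p_xp_y\pm n^{-3})$ times. Then, for $m\le n^2/4$,*
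$$\mathrm{OPT}(S,m)/N=m/n^2+O(\delta+1/n).$$

*Proof.* All gaps erased by one merge step lie between the same two original letters. The gaps next to atypical letters number $O(\delta+1/n)N$. Among the other gaps, one step erases at most $N((1+\delta)^2/n^2+n^{-3})$. This gives the upper bound.

For the lower bound, divide the typical letters into two nearly equal sets, as in [1]. There are at least $\lfloor(1-\delta)^2n^2/4\rfloor$ pairs from the first set to the second, and no two of their occurrences overlap. Merge $m$ of these pairs, or all of them if there are fewer. Each has utility at least $N((1-\delta)^2/n^2-n^{-3})$. ∎

### Approximation Ratio

In (b), every letter has probability $(1+O(\gamma))/n$. Thus
$$n^2w(x,y)=e^{-x/n}+O(\gamma+1/n).$$
There are $n-x$ weights with first argument $x$. With $s$ as in (1),
$$W_m=\int_0^s(1-u)e^{-u}\,du+O(\gamma+1/n)=se^{-s}+O(\gamma+1/n).$$
Lemma 2.4 applies because $\Delta\le N/n^3$. At $m=\lfloor n^2/4\rfloor$ we have $s=1-1/\sqrt2+O(n^{-2})$, so the ratio is $\rho+O(\gamma+1/n)$. This completes the proof of Theorem 2.1. ∎

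**Remark 2.5.** Suppose that $\gamma\le1/(2n)$ in (b). Then $w(1,n)\ge p_1^2(1-p_1/2)$, whereas $w(2,3)\le p_1^2(1-p_1)$. The relative gap exceeds $2\xi$, so the first $n-1$ merges all have letter 1 on the same side. The next merge joins 2 and 3 and violates the bipartition. The bipartite phase therefore ends with imbalance $n-2$. For the uniform source, the model of [1] predicts an imbalance of order $\sqrt n$.

# Chapter 3. Tokenizing a Nearly Uniform String

A general flat source need not satisfy (2), and BPE need not produce a star list. We show that departures from the star pattern can be charged to atypical letters and to drops in the sorted probabilities. A flat source has little of either.

## 3.1 Generic Sources

By Lemma 1.4, for a fixed list, $a_x$ and $b_x$ are rational functions of $p$. Their denominators are products of factors $1+p_z$.

**Definition 3.1 (Generic source).** A source $p$ is *generic* if, for every list and all letters $x,y,x',y'$, the function $a_xb_y-a_{x'}b_{y'}$ either vanishes on the whole probability simplex or is nonzero at $p$.

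There are finitely many lists. The generic sources therefore form an open dense set of full Lebesgue measure. The empty list shows that their letter probabilities are distinct.

For the rest of the chapter, $p$ is generic and $\delta$-flat, with $p_{\max}\le n^{-3/4}$. Put $\eta=\delta+1/n$. Until Theorem 3.9, we assume that $\eta$ is below a sufficiently small absolute constant.

Definition 3.1 still allows ties that hold identically. The next lemma, proved in Appendix B, excludes those that matter.

**Lemma 3.2.** *After any list, if $a_xb_y=a_{x'}b_{y'}\ge0.7/n^2$, then $\{x,y\}=\{x',y'\}$.*

A *greedy run* is a list in which each pair, when appended, has maximum frequency among the unlisted letter pairs, and this frequency is at least $0.7/n^2$.

**Lemma 3.3.** *Let $x$ be typical. In a greedy run, each off-diagonal merge $(x,y)$ lowers $r_x$ by at least $2/(3n)$. After at least $n/2$ such merges, no pair $(z,x)$ with $z$ typical can be chosen. The same holds with the sides exchanged.*

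*Proof.* The decrease is $b_y\ge0.7/(n^2p_x)\ge2/(3n)$. After $n/2$ such merges, $r_x\le2/3$. Hence $f(z,x)\le\frac23(1+\delta)^2/n^2<0.7/n^2$. ∎

Number the typical letters $1,\dots,n'$ in decreasing order of probability. For $1\le o<k\le n'$, call the interval $\{o,\dots,k-1\}$ *steep* if
$$p_k/p_o\le e^{-(k-o)/(4n)}.$$
A letter is *rough* if it is atypical or belongs to a steep interval. Otherwise it is *smooth*.

**Lemma 3.4.** *There are $O(\delta n)$ rough letters, of total probability $O(\delta)$.*

*Proof.* Take a minimal subfamily of the steep intervals with the same union. It covers each letter at most twice. The length of each interval is at most $4n$ times the sum of $\ln(p_z/p_{z+1})$ over its letters. The union therefore has size at most $8n\ln(p_1/p_{n'})=O(\delta n)$. Definition 1.2 and Remark 1.3 account for the atypical letters. ∎

## 3.2 Sweep Structure of BPE

Every letter $z$ has a *left slot*, with score $a_z$, and a *right slot*, with score $b_z$. Pairing these slots with a letter $y$ gives $(z,y)$ and $(y,z)$, respectively. A merge uses two slots. By Lemma 1.4, it lowers only the scores of the slots opposite to them.

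Informally, a sweep is a slot that is being merged with successive typical letters. To make this precise, we attach a *state* to each greedy run. It consists of a typical letter $h$, the *pack* $P=\{h,\dots,n'\}$, and a sequence of *sweeps* $\sigma_1,\dots,\sigma_J$.

Each sweep $\sigma_i$ has a slot, whose letter is called its *center*. It also has a strength $c_i$, an origin $o_i$, and a front $k_i>o_i$, and it is labeled *regular* or *irregular*. The slots are distinct, the centers lie outside $P$, and
$$o_1\le\dots\le o_J\le h\le k_J\le\dots\le k_1\le n'+1.$$
A sweep is *active* if $k_i\le n'$. The *level* of $y\in P$ is the number of fronts greater than $y$.

In this chapter, define $(L_0,R_0)=(1,1)$. Obtain $(L_i,R_i)$ from $(L_{i-1},R_{i-1})$ by subtracting $c_i$ from the first coordinate if $\sigma_i$ has a left slot, and from the second otherwise.

At level $j$, the left slot of $z$ *bids* $a_zR_j$, and the right slot bids $L_jb_z$. If $(\ell_y,r_y)=(L_j,R_j)$, an unlisted pair of $y$ with a slot has frequency $p_y$ times the bid, or less if the pair is diagonal.

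A state is *valid* if all $L_i,R_i$ are nonnegative and the following hold.

- **(I1)** A letter $y\in P$ of level $j$ has been merged with exactly the slots of $\sigma_1,\dots,\sigma_j$, and $(\ell_y,r_y)=(L_j,R_j)$.
- **(I2)** The slot of an active sweep $\sigma_i$ has score $c_i$. Its opposite slot does not belong to an active sweep.
- **(I3)** If $\sigma_i$ is active, then at level $i-1$ its slot strictly outbids every slot other than those of $\sigma_1,\dots,\sigma_i$.
- **(I4)** A regular sweep $\sigma_i$ has center $x=o_i\le0.37n$. Its strength is $p_xL_{i-1}$ for a left slot and $p_xR_{i-1}$ for a right slot. Its slot has been merged with each $y$ satisfying $x<y<k_i$, at frequency $p_xp_yL_{i-1}R_{i-1}$.
- **(I5)** Regular centers increase strictly along the sequence and include every smooth letter below $h$. Irregular centers are rough.

**Lemma 3.5.** *In a valid state, $L_JR_J=e^{-h/n}+O(\eta)$. If $\sigma_i$ is regular with center $x$, then $L_{i-1}R_{i-1}=e^{-x/n}+O(\eta)$. Moreover, $h\le0.4n$ and $L_JR_J\ge0.6$.*

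*Proof.* A regular sweep with center $z$ multiplies the product $LR$ by $1-p_z$. An irregular one subtracts at most $p_z$. Each letter has only two slots, so these subtractions total $O(\delta)$.

The regular centers preceding $x$ are the typical letters below $x$, except possibly for rough ones. The product before the sweep of $x$ is therefore
$$\prod_{z<x}(1-p_z)+O(\delta)=e^{-x/n}+O(\eta).$$
The same argument applies to the whole sequence, with $h$ in place of $x$.

By (I4), (I5) and Lemma 3.4, $h\le0.37n+O(\eta n)\le0.4n$. The last claim follows because $e^{-0.4}>0.67$. ∎

**Lemma 3.6.** *In a valid state, suppose the next greedy merge contains a letter $y\in P$ of level $j<J$. Then $y=k_{j+1}$, and the merge pairs $y$ with the slot of $\sigma_{j+1}$.*

*Proof.* The letter $k=k_{j+1}\le y$ lies in $P$ and also has level $j$. Its pair with the slot of $\sigma_{j+1}$ is unlisted by (I1). By (I1) and (I3), that slot has the strictly largest bid among the slots available to $y$. Also $p_k>p_y$ unless $k=y$. Hence every other unlisted pair containing $y$ has strictly smaller frequency. ∎

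We call such a merge an *advance*. A merge *interrupts* an active sweep if it uses the opposite slot. By (I2), an advance interrupts no sweep.

**Lemma 3.7.** *Starting from $h=1$ and $J=0$, a valid state can be maintained throughout every greedy run.*

*Proof.* Let $e$ be the next merge. In Cases 1–5 we assume that it interrupts no sweep. The existing active sweeps then keep their scores, while other scores can only fall. Thus (I2) and (I3) persist for them.

*Case 1: $e$ contains no pack letter.* Leave the state unchanged.

*Case 2: $e$ is an advance of $\sigma_i$.* Increase $k_i$ by one. The merged letter had level $i-1$, so the fronts stay ordered. Lemma 1.4 and (I2) give (I1) and (I4).

Otherwise, by Lemma 3.6, all pack letters in $e$ have level $J$. The letters of this level form an initial segment of $P$. They have equal values of $(\ell,r)$ and have been merged with the same slots. Maximality therefore forces $e$ to be $(h,h)$, a pair on $h$ and $h+1$, or a pair on $h$ and a letter outside $P$. If $e$ is off-diagonal, Lemma 3.2 gives $f(e)\ne a_hb_h$. This leaves Cases 3–5.

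*Case 3: $e=(h,h)$.* The pair $(h,h+1)$ is unlisted and has frequency at least $p_hp_{h+1}L_JR_J$. Hence
$$p_{h+1}/p_h\le1/(1+p_h)\le e^{-1/(4n)}.$$
So $h$ is rough, and we increase $h$ by one.

*Case 4: $e$ is off-diagonal and $f(e)<a_hb_h$.* Append a regular sweep with the slot of $h$ used by $e$. Its strength is the score of that slot, and its origin is $h$. Its front is $h+2$ if $e$ contains $h+1$, and $h+1$ otherwise. Remove $h$ from the pack.

The fronts stay ordered because the pack letters in $e$ had level $J$. Lemma 1.4 gives (I1) and (I2). Since $0.7/n^2<p_h^2L_JR_J$, Lemma 3.5 gives $h\le0.37n$, so (I4) and (I5) hold.

For (I3), the new sweep bids $\omega=p_hL_JR_J$ at level $J$. Take a slot of another letter that is not in the sequence. Its pair with $h$ was unlisted, so it bids at most $f(e)/p_h<\omega$. The opposite slot of $h$ bid $\omega$ before the merge, and now bids strictly less.

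*Case 5: $e$ is off-diagonal and $f(e)>a_hb_h$.* The partner $z$ of $h$ lies outside $P$, since a pair on $h$ and $h+1$ at level $J$ has frequency below $a_hb_h$. By (I1), the slot of $z$ used by $e$ is not in the sequence. Append an irregular sweep with this slot, with its score as the strength, origin $h$, and front $h+1$. Lemma 1.4 and the absence of an interruption give (I1) and (I2).

The new sweep bids $\omega=f(e)/p_h$. We check (I3) for the slots outside the sequence.

- The slots of $h$ bid at most $p_hL_JR_J<\omega$.
- Slots of letters other than $h$ and $z$ bid at most $\omega$ by maximality. Lemma 3.2 excludes equality.
- The opposite slot of $z$ bid at most $\omega$ before the merge, and its score has strictly decreased.

For (I5), suppose that $z$ is smooth. Then it has a regular sweep, and $e$ uses the opposite slot. That sweep is inactive, since there is no interruption. Its slot has therefore been merged with $n'-z\ge n/2$ letters, contradicting Lemma 3.3. Hence $z$ is rough.

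*Case 6: $e$ interrupts a sweep.* Let $\sigma_i$ be the first interrupted sweep, with center $x$, origin $o$ and front $k$. By symmetry, assume that it has a left slot. We claim that $\{o,\dots,k-1\}$ is steep.

Let $\theta$ be the frequency of the merge that created $\sigma_i$. Cases 4 and 5 give $\theta\le p_oc_iR_{i-1}$. The letter $k$ has level at most $i-1$, so $(x,k)$ is unlisted and
$$f(e)\ge f(x,k)\ge p_kc_iR_{i-1}\ge\theta\,p_k/p_o. \tag{4}$$

Counting its creation, the sweep has made $k-o$ merges. The only exception is a sweep created by a pair on $o$ and $o+1$, which has made $k-o-1\ge1$. In either event, the number is at least $(k-o)/2$.

Each of these merges lowered $r_x$ by at least $1/(2n)$. For a partner $y$ in the pack, the decrease was $b_y\ge0.6p_y$ by Lemma 3.5. A partner outside the pack occurs only at the creation of a regular sweep, where Lemma 3.3 applies.

Just before the creation of $\sigma_i$, the pair $e$ had frequency at most $\theta$. Its frequency contains the factor $r_x\le1$, and its other factors have not increased. Therefore
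$$f(e)\le\theta\Big(1-\frac1{2n}\Big)^{(k-o)/2}\le\theta\,e^{-(k-o)/(4n)}.$$
Together with (4), this proves the claim.

Delete $\sigma_i,\dots,\sigma_J$ and set $h=k$. The merge $e$ contains no pack letter $y\ge k$, since Lemma 3.6 would then make it an advance. The remaining pack letters keep their levels, so (I1) holds. The remaining sweeps were not interrupted, so (I2)–(I4) hold. Every letter removed from the pack, and every deleted regular center, lies in $\{o,\dots,k-1\}$ and is rough. This gives (I5). ∎

## 3.3 Approximation Guarantees

**Lemma 3.8.** *Let $0\le s\le1/3$. Continue a greedy run until the maximum frequency is first below $e^{-s}/n^2$. Its length $m(s)$ and the sum $U(s)$ of its merge frequencies satisfy*
$$m(s)/n^2=s-s^2/2+O(\eta),\qquad U(s)=se^{-s}+O(\eta).$$

*Proof.* The run can be continued this far because $e^{-1/3}>0.7$. Consider its final state. Lemma 3.5 gives three facts.

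1. The merge that created a regular sweep $\sigma_i$ with center $x$ had frequency at least $e^{-s}/n^2$ and less than $p_x^2L_{i-1}R_{i-1}$. Thus $x\le(s+O(\eta))n$.
2. The unlisted pair $(h,h+1)$ has frequency at least $p_hp_{h+1}L_JR_J$. Thus $h\ge(s-O(\eta))n$.
3. If a regular sweep $\sigma_i$ with center $x$ is active, its next pair has frequency at least $p_xp_{k_i}L_{i-1}R_{i-1}$. Thus $x\ge(s-O(\eta))n$.

Consequently, every smooth letter $x\le(s-O(\eta))n$ has completed a regular sweep through $x+1,\dots,n'$, and no regular center exceeds $(s+O(\eta))n$. By (I4), each merge in the sweep of $x$ has frequency $(e^{-x/n}+O(\eta))/n^2$. For smooth centers, the number and total frequency of the merges in (I4) are therefore
$$n^2\int_0^s(1-u)\,du+O(\eta n^2)\qquad\text{and}\qquad\int_0^s(1-u)e^{-u}\,du+O(\eta).$$

We check that these include every merge of two smooth letters $x<y$. If $x$ was in the pack at the time, so was $y$, and the merge fell under Case 4. Otherwise $x$ had a regular sweep, which is never deleted because $x$ is smooth. Using its opposite slot would either interrupt it, and so delete it, or contradict Lemma 3.3. The merge therefore used the sweep's own slot. By (I4), $y$ was at or beyond the front, so the merge was an advance by Lemma 3.6.

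All other merges contain a rough letter or are diagonal. Those containing a rough letter number $O(\delta n^2)$. Their total frequency is $O(\delta)$, because each replacement consumes a position holding a rough letter. The remaining diagonal merges number at most $n$ and have total frequency $O(1/n)$. ∎

**Theorem 3.9.** *Let $p$ be a generic $\delta$-flat source with $p_{\max}\le n^{-3/4}$. With probability tending to one as $N\to\infty$, every $m\le n^2/4$ satisfies*
$$\frac{\mathrm{BPE}(S,m)}N=se^{-s}+O(\delta+1/n),\qquad\frac{\mathrm{OPT}(S,m)}N=\frac m{n^2}+O(\delta+1/n),$$
*where $s$ is given by (1). In particular, the approximation ratio at $m=\lfloor n^2/4\rfloor$ is $\rho+O(\delta+1/n)$.*

*Proof.* All the quantities being estimated lie in $[0,1]$, so we may assume that $\eta$ is small.

There are finitely many lists, so Lemma 1.4 applies to all of them simultaneously. A pair containing a merged token has utility at most $N(p_{\max}^3+o(1))$, and $p_{\max}^3<0.7/n^2$. With probability tending to one, BPE therefore follows a greedy run for as long as the maximum frequency is at least $0.7/n^2$. During that time, its utility divided by $N$ differs by $o(1)$ from the sum of the merge frequencies.

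Lemma 3.8 gives $m(1/3)\ge(5/18-O(\eta))n^2>n^2/4$, so this run covers all the budgets in question. For a given $m$, the same lemma gives $|m-m(s)|=O(\eta n^2)$.

Among the merges between steps $m$ and $m(s)$, those containing an atypical letter have total frequency $O(\delta)$. Each of the others has frequency $O(n^{-2})$. Hence $\mathrm{BPE}(S,m)/N=U(s)+O(\eta)$, which is the first claim. The second is Lemma 2.4. ∎

**Remark 3.10.** Let $p_x$ be proportional to $1+\varepsilon Z_x$, where the $Z_x$ are independent and uniform on $[-1,1]$, and $0<\varepsilon\le1/2$. This source is almost surely generic and $O(\varepsilon)$-flat, with $p_{\max}\le3/n$. For $n\ge81$, its ratio on long strings at $\lfloor n^2/4\rfloor$ merges is therefore $\rho+O(\varepsilon+1/n)$, however small $\varepsilon$ is.

# Chapter 4. Conclusion and open questions

For almost every flat source with $p_{\max}\le n^{-3/4}$, the asymptotic ratio of BPE on long strings at $n^2/4$ merges is $\rho\approx0.874$. The bipartition strategy remains nearly optimal on these sources, but BPE does not follow it. Independent letters and nearly equal pair frequencies are therefore not enough to make BPE nearly optimal. We neither prove nor refute the conjectures of [1] for the exactly uniform source.

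Several questions remain. Theorem 3.9 gives no bound on the string length, and the polynomial bound in Theorem 2.1 is probably not sharp. It would be useful to know the length at which a given perturbation overcomes sampling noise. We also do not know whether a flat source with exact ties can have an asymptotic ratio below $\rho$. Finally, the worst ratio over all memoryless sources, including strongly skewed ones, remains to be determined.

# Appendix A. Concentration for Star Lists

The *rank* of a gap is the position of its letter pair in the list, or $\infty$ if the pair is unlisted. In a star list, adjacent finite ranks are distinct. A gap of finite rank is merged exactly when neither adjacent gap of smaller rank is merged. Its fate thus depends only on the maximal stretches of strictly decreasing ranks extending from it in the two directions.

If $u,v,u'$ are consecutive letters along such a stretch, then $v$ met $u'$ before $u$, so $u'<u$. A stretch therefore has at most $2n$ letters. Hence the event that two or three given consecutive positions are free and spell a given word depends on a window of at most $5n$ letters. Its probability is at most $p_1^2\le3/n^2$.

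The order of overlapping merges is forced by the definition of a star list. The resulting tokenization is therefore determined by the values $\nu(y)$ and the sides of the letters. There are at most $(2n)^n$ possibilities.

Fix one possibility and one word. Discard the $O(n)$ positions near the ends of $S$, which contribute an error below $\Delta/2$. Divide the others into residue classes modulo $5n$. Within a class, the indicators are independent and have total variance $O(N/n^3)$. By Bernstein's inequality, their sum deviates from its mean by more than $\Delta/(10n)$ with probability at most
$$2\exp(-c\,\xi^2N/n^3),$$
where $c>0$ is absolute. There are $O(n^4(2n)^n)$ choices of class, word and list behavior. For $N\ge Cn^4\ln n/\xi^2$ and sufficiently large $C$, the union bound is at most $e^{-n}$. ∎

# Appendix B. Proof of Lemma 3.2

Suppose the two sets of letters differ. After exchanging them if necessary, choose $v\in\{x',y'\}\setminus\{x,y\}$. By genericity, $a_xb_y=a_{x'}b_{y'}$ on the whole simplex.

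Let $q$ be the uniform distribution on $\Sigma\setminus\{v\}$. The recurrences of Lemma 1.4 remain valid at $q$. There the right side vanishes, so $\ell_x(q)=0$ or $r_y(q)=0$.

Suppose $r_y(q)=0$. Put $k=\lceil\ln n\rceil$, and let $t_1,\dots,t_{2k+1}$ be the ranks of the gaps in $yu_1\cdots u_{2k+1}$. Call this word *decisive* if it avoids $v$, has no equal adjacent letters, and has ranks that are not strictly decreasing.

A decisive word determines the fate of its first position, whatever follows it. If $t_1=\infty$, that position is free. Otherwise take the least $j$ with $t_j\le t_{j+1}$. Equality would require equal adjacent letters, so gap $j$ is a strict local minimum and is merged. Gaps $j-1,j-2,\dots,1$ are then alternately unmerged and merged.

Every decisive word has positive probability under $q$. Since $r_y(q)=0$, each has its first position merged. Thus $r_y(p)$ is at most the probability, under $p$, that the word is not decisive.

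The ranks $t_2,t_4,\dots,t_{2k}$ are independent and identically distributed, so they decrease strictly with probability at most $1/k!$. The letter $v$ or an adjacent repetition appears with probability at most $(4k+2)p_{\max}$. Therefore
$$r_y(p)\le\frac1{k!}+(4k+2)p_{\max}=O(n^{-3/4}\ln n).$$

Decisive words contain no adjacent repetitions, so the argument does not depend on the direction of replacement. It gives the same bound on $\ell_x(p)$ when $\ell_x(q)=0$. In either case,
$$a_xb_y\le p_{\max}^2\cdot O(n^{-3/4}\ln n)=O(n^{-9/4}\ln n).$$
For large $n$ this is less than $0.7/n^2$, a contradiction. ∎
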